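# Q-Learning with Gap-Dependent Regret Beyond Action Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the gap-dependent regret of model-free reinforcement learning in episodic tabular Markov decision processes. In the worst case, the best published model-free bounds charge $H^5\log T/\Delta$ to each suboptimal action and $H^5\log T/\Delta_{\min}$ to each optimal or tied action. We improve them in two steps. First, we show that the unmodified UCB-Hoeffding algorithm has regret $O(H^3\mathcal C\log(SAT))$, where $\mathcal C$ measures how well the cost of a mistake can be shared among the steps that follow it. This lowers the two powers of $H$ in the theorem of Zhang, Zheng and Xue (2025) to $H^3$ and $H^4$ and removes its additive term. Both powers are tight for this algorithm. Second, we give an algorithm with $O(SAH)$ memory that keeps this guarantee and does better when initial states are i.i.d. Each state-action-step triple then contributes to the coefficient of $\log T$ only its variance divided by the least regret needed per visit to it. The remainder of the coefficient is polynomial in $S,A,H$ and depends on the gaps only logarithmically. For small gaps, the coefficient can be smaller by a factor of order $S$ than those of the published action-gap and return-gap bounds, including the model-based ones.

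## 1 Introduction

In reinforcement learning (RL), an agent learns to collect rewards by interacting with an unknown environment. A model-based agent estimates the transition kernel and needs memory quadratic in the number of states. A model-free agent keeps only a few numbers per state and action.

We consider episodic tabular Markov decision processes (MDPs) with $S$ states, $A$ actions and horizon $H$, played for $K$ episodes, or $T=KH$ steps. Jin et al. (2018) proved $\sqrt T$-type regret for UCB-Hoeffding, which is $Q$-learning with an upper confidence bonus. Variance reduction later gave the minimax rate up to logarithms (Zhang et al., 2020; Li et al., 2021).

Positive suboptimality gaps $\Delta_h(s,a)$ allow logarithmic regret. Yang et al. (2021) and Zheng et al. (2024) proved model-free bounds in terms of the minimum gap $\Delta_{\min}$. Zhang, Zheng and Xue (2025, Theorem 3.1) bounded the expected regret of UCB-Hoeffding by

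$$
O\Bigg(\sum_{\Delta_h(s,a)>0}\frac{H^5\iota}{\Delta_h(s,a)}+\sum_{h=1}^H\frac{H^3\big(\sum_{t>h}\sqrt{|Z_{\mathrm{opt},t}|}\big)^2\iota}{\Delta_{\min,h}}+SAH^3\Bigg).\tag{1}
$$

Here $\iota=\log(2SAT)$, $Z_{\mathrm{opt},t}$ is the set of optimal pairs at step $t$, and $\Delta_{\min,h}$ is the minimum gap at step $h$. They simplify the middle term to $H^5|Z_{\rm opt}|\iota/\Delta_{\min}$. The AMB algorithm (Xu et al., 2021), as repaired by Zhang et al. (2025), replaces $Z_{\rm opt}$ by the set $Z_{\rm mul}$ of tied optimal actions. Zhang, Xue and Zheng (2026) give a variance-aware version of (1) with the same worst-case powers of $H$.

More is known for model-based algorithms. Chen et al. (2025) reach $H^2$ up to logarithms. Dann et al. (2021) replace action gaps by *return gaps*, which discount states that lie behind costly mistakes. Every bound mentioned so far can still be of order $S\log T/\Delta_{\min}$ when a single action has a small gap. We therefore ask:

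> *What is the true fine-grained regret of UCB-Hoeffding, and can a model-free algorithm avoid paying $\log T/\Delta_{\min}$ for every optimal or tied action?*

There are two obstacles. **For UCB-Hoeffding**, the $Q$-estimates average outdated value estimates. This blocks the surplus analysis used for model-based methods (Zhang et al., 2025, Appendix C). **For the second question**, a tied action can be cheap because every policy reaches it with small probability. The learner has to certify this without a transition model.

Our contributions are as follows.

**A Sharp Analysis of UCB-Hoeffding.** Theorem 3.1 bounds its regret by $O(H^3\mathcal C\iota)$, under the same assumptions as (1). Up to a constant, this is never larger than (1). It gains a factor $H^2$ in the first term and a factor $H$ in the simplified second term. Proposition 3.3 gives a matching lower bound on a class of MDPs.

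**A Model-Free Algorithm That Adapts to Reachability.** Audited-Q has the same guarantee for adversarial initial states. For i.i.d. initial states, its coefficient of $\log T$ is $O(\mathcal P)+\tilde O(S^2A^2H^8)$ (Theorem 4.1). The quantity $\mathcal P$ is at most $H^2(\sum_{\Delta>0}1/\Delta+|Z_{\rm mul}|/\Delta_{\min})$, and it can be smaller by a factor of order $S$.

**Technical Novelty.** (a) We clip estimation errors only on states reached by optimal play, and we charge the clipping thresholds to excursions away from those states. This makes the threshold condition of Dann et al. (2021) usable with outdated estimates. (b) We build a confidence bound from $Q$-tables that need not be optimistic individually. A mixture of them, with weights unknown to the learner, is optimistic. The tables can be learned one after another in the same memory. Appendix A credits the other ingredients.

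## 2 Preliminaries

We write $x_+=\max\{x,0\}$, $M=SAH$ and $\iota=\log(2SAT)$. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants.

**Tabular Episodic MDP.** A triple $y=(s,a,h)$ has a deterministic reward $r(y)\in[0,1]$ and a next-state distribution $P_y$. States carry their step index, and value functions vanish at step $H+1$. An adaptive adversary chooses each initial state from a set $\mathcal S_1$, which may contain all states. In the *i.i.d. case*, initial states are drawn independently from a distribution $\mu$ with support $\mathcal S_1$. The state and triple at step $h$ of episode $k$ are $s_h^k$ and $y_h^k$.

**Values and Gaps.** The optimal values satisfy $Q^\star(y)=r(y)+P_yV^\star$ and $V^\star(s)=\max_aQ^\star(s,a)$. Let $\Delta(y)=V^\star(s)-Q^\star(y)$, and let $\mathrm{Var}^\star(y)$ be the variance of $V^\star$ under $P_y$. The sets $Z_{\rm sub}$ and $Z_{\rm opt}$ contain the triples with positive and zero gap. The set $Z_{\rm mul}$ contains the optimal triples whose state has several optimal actions. With $\mathrm{Regret}(T)=\sum_k(V^\star-V^{\pi^k})(s_1^k)$, the Bellman equations give

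$$\mathbb E[\mathrm{Regret}(T)]=\mathbb E\sum_{k,h}\Delta(y_h^k).$$

**Definition 2.1.** A state is *on-path* if optimal actions reach it from $\mathcal S_1$ with positive probability. A triple is *on-path* if its state is on-path and its action is optimal. All other triples are *off-path*. An *exit* is a suboptimal triple at an on-path state, and $\Delta_{\rm ex}\ge\Delta_{\min}$ is the smallest gap of an exit.

We assume that an exit exists, since otherwise the regret is zero.

**Definition 2.2.** An *allocation* is a function $\gamma$ from triples to $[0,\infty]$ such that, for every exit $x$, at step $h$ say, and every possibly history-dependent policy $\pi$,

$$\mathbb E^\pi\Big[\sum_{t\ge h}\gamma(y_t)\,\Big|\,y_h=x\Big]\le\mathbb E^\pi\Big[\sum_{t\ge h}\Delta(y_t)\,\Big|\,y_h=x\Big].$$

With $\gamma$ ranging over allocations, define

$$\mathcal C=\inf_\gamma\sum_y\frac1{\gamma(y)},\qquad \Gamma(y)=\sup_\gamma\gamma(y),\qquad \mathcal P=\sum_{y\text{ off-path}}\frac{\mathrm{Var}^\star(y)}{\Gamma(y)}.$$

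We call $\Gamma(y)$ the *access gap*. Allocations supported on $y$ show that

$$\Gamma(y)=\inf_{x,\pi}\frac{\mathbb E^\pi[\sum_{t\ge h}\Delta(y_t)\mid y_h=x]}{\mathbb P^\pi(y\text{ is visited}\mid y_h=x)},$$

where the trajectory is started at the exit $x$. For an off-path triple, this is the least regret per visit. The constant $\Delta_{\rm ex}/H$ is an allocation, and $\Gamma(x)=\Delta(x)$ at an exit. Hence

$$\Gamma(y)\ge\max\{\Delta(y),\Delta_{\rm ex}\},\qquad \frac1H\le\frac1{\Delta_{\rm ex}}\le\sum_y\frac1{\Gamma(y)}\le\mathcal C\le\frac{MH}{\Delta_{\rm ex}}.\tag{2}$$

**Runs and Late Visits.** A *run* is a block of consecutive episodes. It may be stopped when an initial state is revealed. A visit is *late* if it occurs at or after the first suboptimal action of its episode, and *early* otherwise. That first suboptimal action is always an exit. So if a run has expected regret $R$ and makes $m(y)$ late visits to $y$, then for every allocation $\gamma$,

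$$\sum_y\gamma(y)\,\mathbb E\,m(y)\le R,\qquad \Gamma(y)\,\mathbb E\,m(y)\le R,\qquad \mathbb E\sum_y\sqrt{m(y)}\le\sqrt{\mathcal CR}.\tag{3}$$

The last inequality follows from the first by Cauchy–Schwarz.

**Step Sizes.** We use $\eta_j=(H+1)/(H+j)$, $\eta_i^j=\eta_i\prod_{i<i'\le j}(1-\eta_{i'})$ and $\rho=1+1/H$.

## 3 Sharp Regret Upper Bound for UCB-Hoeffding

### 3.1 Theoretical Guarantees

UCB-Hoeffding starts from $Q\equiv H$, keeps $V(s)=\min\{H,\max_aQ(s,a)\}$, and acts greedily with a fixed tie-breaking rule. At the $j$-th visit to $y$, with next state $s'$, it sets

$$Q(y)\leftarrow(1-\eta_j)Q(y)+\eta_j\Big(r(y)+V(s')+2\sqrt{H^3\iota'/j}\Big).$$

As in (1), the failure probability is $1/T$, so $\iota'=\log(2SAT^2)$.

**Theorem 3.1.** *UCB-Hoeffding satisfies $\mathbb E[\mathrm{Regret}(T)]\lesssim H^3\mathcal C\iota$.*

**Corollary 3.2.** *We have*

$$H^3\mathcal C\iota\lesssim\sum_{y\in Z_{\rm sub}}\frac{H^3\iota}{\Delta(y)}+\min\Bigg\{\sum_{h=1}^H\frac{H^3\big(\sum_{t>h}\sqrt{|Z_{\mathrm{opt},t}|}\big)^2\iota}{\Delta_{\min,h}},\ \frac{H^4|Z_{\rm opt}|\iota}{\Delta_{\rm ex}}\Bigg\}.$$

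Thus Theorem 3.1 implies (1). The improvement is not limited to powers of $H$. If a gap at an off-path state tends to zero while $\Delta_{\rm ex}$ stays fixed, then (1) diverges, whereas $\mathcal C$ stays bounded by (2).

**Proposition 3.3.** *Suppose that transitions are deterministic, that there is one initial state $s_1$, that $V^\star(s_1)<H$, and that no off-path triple at a step $h<H$ leads to an on-path state. Then UCB-Hoeffding satisfies*

$$\liminf_{K\to\infty}\mathrm{Regret}(T)/\iota'\ge4H^3\mathcal C.$$

If $S=1$ and only the last step has suboptimal actions, then $\mathcal C=\sum_{Z_{\rm sub}}1/\Delta$. So the power $H^3$ is tight. Now let $S=2$ and $H\ge2$, and let a single exit at step 1 lead to an absorbing state where all actions are tied. Then $\mathcal C\ge A(H-1)^2/\Delta_{\rm ex}$ and $|Z_{\rm opt}|\le2AH$. So the power $H^4$ is tight as well.

### 3.2 An Analytical Framework Based on Excursions

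All our upper bounds use the following lemma. Within a run, $j=j_h^k$ is the number of earlier visits to $y_h^k$, and $k_1<\dots<k_j$ are their episodes.

**Lemma 3.4.** *Consider a run of at most $K'$ episodes with expected regret $R$. Let $\phi_j\ge0$ be deterministic. Suppose that on an event $\mathcal E$, random variables $\delta_h^k\in[0,B]$ and $c_h^k\ge0$ satisfy $\delta_{H+1}^k=0$ and*

$$\delta_h^k+\Delta(y_h^k)\le\rho\sum_{i=1}^j\eta_i^j\delta_{h+1}^{k_i}+\phi_j+c_h^k.\tag{4}$$

*(a) On $\mathcal E$, we have $\sum_k\delta_1^k\le8\sum_{k,h}(\phi_{j_h^k}+c_h^k)$.*

*(b) For every allocation $\gamma$ and every $\lambda>0$, with $\nu_0=0$ and $\nu_j=2B\sqrt{H\lambda/j}$,*

$$R\le15\sum_y\sum_{j\ge0}\Big(\phi_j+\nu_j-\frac{\gamma(y)}{50}\Big)_++15\,\mathbb E\Big[\mathbb I_{\mathcal E}\sum_{k,h}c_h^k\Big]+2H^2K'\big(\mathbb P(\mathcal E^c)+MK'e^{-\lambda}\big).$$

*If $\gamma$ is constant, both $\nu_j$ and $e^{-\lambda}$ may be replaced by zero.*

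We always take $\delta_h^k=(V^k-V^\star)(s_h^k)$, where $V^k$ is the estimate at the start of episode $k$. The proof subtracts a threshold from $\delta_h^k$ at on-path states only. Off-path visits keep their full error, so all their gaps survive in one telescoping sum. A threshold must be repaid whenever the trajectory returns to an on-path state. The definition of an allocation bounds these repayments by half of the regret.

## 4 Access-Gap Regret Upper Bound for a Non-UCB Algorithm

The quantity $\mathcal C$ uses one allocation for all triples. This reflects the fact that UCB methods guard against all estimates being too low at once. Errors at different triples are independent, however, so they share a single deviation budget of order $\log T$. Exploiting this lets each triple use its own best allocation, which leads to $\Gamma$.

### 4.1 The Audited-Q Algorithm

The algorithm first learns at a low confidence level $\ell$. It then audits what it has learned at a level $L$ of order $\iota$. The audit returns an upper bound $U$ on $Q^\star$, which initializes a final learner. The parameters are

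$$N=\lceil100Me^{\sqrt\iota}\rceil,\quad J=N^{12},\quad \ell=40\log J,\quad L=\ell+4\iota,$$
$$\kappa=1000,\quad I=\lceil\log_2M\rceil,\quad D=MH^2\log^2(2M),\quad \epsilon_n=H\sqrt{\ell/n}\quad(\epsilon_0=\infty).$$

Both subroutines below keep $V(s)=\max_aQ(s,a)$ and act greedily. In each, $j=j(y)$ counts the visits to $y$ in the current run, and $s'$ is the observed next state.

**Algorithm 1: Scout$(Q^0,\lambda)$.** Start from $Q=Q^0$ and $W=0$. At the $j$-th visit to $y$, set

$$W(y)\leftarrow(1-\eta_j)W(y)+\eta_jV(s'),\qquad Q(y)\leftarrow\min\Big\{Q(y),\ r(y)+W(y)+(\kappa+2)\sqrt{H^3\lambda/j}\Big\}.$$

Stage 1 below fixes a reference function $V^R$. During Stages 2–4, each visit to $y$ gives a sample $r(y)+V^R(s')\in[0,H]$, and these samples are **pooled across runs**. We store their number $n(y)$, mean $\hat q(y)$ and unbiased sample variance $\hat\sigma^2(y)$, with $\hat\sigma=0$ if $n\le1$. We also store $\bar q(y)$, the minimum of $H$ and all values taken so far by $\hat q(y)+\epsilon_{n(y)}$.

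**Algorithm 2: Audit$(b)$.** Here $b(y)\in[0,8H]$ is a bonus that does not increase during the run. Start from $Q(y)=9H(H-h+1)$ and $W=0$, and play $J$ episodes. At the $j$-th visit to $y$, update the pooled statistics and the bonus. Then, with $X=V(s')-V^R(s')$ and $\psi_j=18\kappa H^4L/j$, set

$$W(y)\leftarrow(1-\eta_j)W(y)+\eta_j\Big(X+\frac{|X|}{\kappa H}\Big),\qquad Q(y)\leftarrow\min\big\{Q(y),\ (\bar q(y)+b(y)+W(y)+\psi_j)_+\big\}.$$

**Algorithm 3: Audited-Q.**

1. Run Scout$(2(H-h+1),\ell)$ for $K_1=J^{17}$ episodes. Set $V^R=\min\{V,H-h+1\}$. Call a triple *rare* if it was visited fewer than $J^2$ times.

2. Run a fresh Scout$(2(H-h+1),\ell)$ for $K_2=J^5$ episodes. Record $n_0(y)=n(y)$ and $v(y)=\min\{H,\hat\sigma(y)+2\epsilon_{n_0(y)}\}^2$. Call $y$ *frequent* if $n_0(y)\ge J^2$, and a *target* if $H^2D^2\ell\le n_0(y)<J^2$. Abort if there is no target, or if some triple is neither rare nor frequent.

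3. For each target $z$ in turn, run Audit with $b(z)=\sqrt{v(z)L/(L+j(z))}$ and $b=0$ elsewhere. At its end, record $w(z)=\sqrt{v(z)L(L+j(z))}$. Of the final $Q$-tables, keep only their entrywise maximum $Q^{\max}$.

4. For $i=0,\dots,I$, run Audit with $b=b_0+2^{i-I}b_1$. With $n=n(y)$ the current pooled count,
$$b_0(y)=\min\Big\{4H,\ 8\epsilon_n+\frac{28HL}n\Big\},\qquad b_1(y)=\begin{cases}4w(y)/(n+L)&\text{if $y$ is a target},\\ 4\sqrt{v(y)L/(n+L)}&\text{otherwise.}\end{cases}$$
Let $Q^{\rm cov}$ be the final table of the last run. Abort unless every triple with $n\ge1$ satisfies
$$\hat q\le\bar q+\epsilon_n\quad\text{and}\quad\hat\sigma\le\sqrt v+2\epsilon_n.\tag{5}$$
Set $U=\min\big\{H,\ \tfrac12Q^{\max}+\tfrac12Q^{\rm cov}-\min\{1,\epsilon_n\}\big\}$.

5. Run Scout$(U,L)$ for all remaining episodes.

To *abort* means to move at once to Stage 5 with $U\equiv H$. An initial state is *familiar* if it started at least a fraction $N^{-2}$ of the episodes in each of Stages 1 and 2 completed so far. The algorithm also aborts when an unfamiliar initial state appears in Stages 2–4. It stops after $K$ episodes, whatever the stage.

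Audited-Q stores a constant number of tables of size $SAH$ and never estimates a transition probability. It needs $O(A)$ operations per step and $O(SAH)$ per change of run.

### 4.2 Theoretical Guarantees

In the i.i.d. case, let $p_\star$ be the minimum, over on-path states, of the largest probability of reaching that state with optimal actions. Put $\Lambda=\log(2SAH/\min\{p_\star,\Delta_{\rm ex}\})$. The algorithm does not know these quantities.

**Theorem 4.1.** *For every $T$, Audited-Q satisfies the following.*

*(a) For adversarial initial states, $\mathbb E[\mathrm{Regret}(T)]\lesssim H^3\mathcal C\iota$.*

*(b) For i.i.d. initial states, in addition,*

$$\mathbb E[\mathrm{Regret}(T)]\lesssim\Bigg(\sum_{y\text{ off-path}}\frac{\mathrm{Var}^\star(y)}{\Gamma(y)}+S^2A^2H^8\Lambda^2\Bigg)\iota+H^3\mathcal C\big(\sqrt\iota+\Lambda^2\big).$$

The sum in (b) is $\mathcal P$, and the last term is $o(\log T)$.

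**Proposition 4.2.** *Let $Z$ be the set of off-path triples in $Z_{\rm sub}\cup Z_{\rm mul}$. Then*

$$\mathcal P\le\sum_{z\in Z}\frac{H^2}{\Gamma(z)}\le\sum_{y\in Z_{\rm sub}}\frac{H^2}{\Delta(y)}+\frac{H^2|Z_{\rm mul}|}{\Delta_{\rm ex}}.$$

So $\mathcal P$ improves the gap-dependent coefficient of AMB by at least a factor $H^3$. By (2), it is also at most the gap-dependent coefficient of Chen et al. (2025).

With a single initial state, the access gap of an off-path triple equals $\min_\pi(V^\star-V^\pi)(s_1)/\mathbb P^\pi(y)$. This is at least the least expected sum of gaps conditional on visiting $y$, and hence at least the return gap of $y$. So $\mathcal P$ is at most the coefficient of Dann et al. (2021, Theorem 3.2), which sums variance over return gap.

**Example.** Let $H=3$, $A=2$ and $\varepsilon\le1/2$. At the initial state, one action earns $1/2+\varepsilon$ and nothing afterwards. The other earns nothing and leads uniformly to one of $S-1$ states. There, both actions earn nothing and lead to a final reward of $0$ or $1$ with equal probability.

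These $2(S-1)$ tied triples have variance $1/4$, return gap $\varepsilon/3$ and access gap $(S-1)\varepsilon$. All the earlier bounds discussed in Section 1 have a coefficient of order at least $S/\varepsilon$, while $\mathcal P=1/(2\varepsilon)$. Once $1/\varepsilon\ge S^2\Lambda^2$, our whole coefficient of $\log T$ is $O(1/\varepsilon)$.

**Remark.** This does not contradict the lower bound of order $|Z_{\rm mul}|\log T/\Delta_{\min}$ in Xu et al. (2021). In their construction a policy can select each tied action deliberately.

Part (b) has limitations. It concerns the coefficient of $\log T$, and at a fixed $T$ it gains at most a factor of order $\sqrt\iota$ over (a). Its additive term is quadratic in $SA$. The stage lengths are far too large for practical use. We do not claim that $\mathcal P$ is the optimal coefficient on every MDP.

## 5 Conclusion

We proved a fine-grained bound for UCB-Hoeffding that implies (1) and has the correct powers of $H$ for that algorithm. We then showed that a learner with $O(SAH)$ memory can replace action gaps by access gaps in the coefficient of $\log T$, without losing the first guarantee. Two questions remain open: whether Theorem 4.1(b) has an analogue for adversarial initial states, and whether its quadratic term is needed with linear memory.

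# Appendix

Appendix A discusses related work, and Appendix B collects general lemmas. Appendices C and D prove the results of Sections 3 and 4.

## A Related Work

**Gap Notions.** Clipping and strong optimism are due to Simchowitz and Jamieson (2019). Our allocations are a policy-independent form of the clipping thresholds of Dann et al. (2021, Proposition 3.3). For deterministic transitions, the access gap of an off-path triple is the regret of the best policy that visits it, which appears in their lower bound. Weighting by reachability also underlies gap-visitation complexity (Wagenmaker et al., 2022) and coverability (Xie et al., 2023).

**Instance Optimality.** Dann et al. (2021) and Tirinzoni et al. (2021) give lower bounds on the coefficient of $\log T$ in the form of optimization problems. Under regularity assumptions, Dong and Ma (2023) and Wagenmaker and Foster (2023) attain the optimal coefficient by estimating the whole model. Theorem 4.1 cannot improve on that coefficient. Its contribution is an explicit guarantee without a model.

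**Borrowed Ingredients.** Learning at low confidence, testing, and falling back to a safe algorithm follows Lattimore and Szepesvári (2017) and Dong and Ma (2023). A deviation budget shared by independent estimates is used for semi-bandits by Combes et al. (2015). The reference function follows Zhang et al. (2020). Bonuses of order $1/n$ appear in Ménard et al. (2021).

## B General Lemmas

We realize the process by drawing in advance, independently for each triple, the i.i.d. sequence of its next states.

**Lemma B.1** (Jin et al., 2018, Section 4 and Lemma 4.1). *For $i,j\ge1$, we have $\sum_{i=1}^j\eta_i^j=1$, $\max_{i\le j}\eta_i^j\le2H/j$ and $\sum_{j\ge i}\eta_i^j=\rho$.*

Consequently, at any fixed step and for any numbers $a_k\ge0$,

$$\sum_k\sum_{i\le j}\eta_i^j\,a_{k_i}\le\rho\sum_ka_k.\tag{6}$$

**Lemma B.2.** *Let $(X_i)$ be adapted, with conditional means $\bar X_i$. Fix $j\ge1$ and $\lambda>0$. Each statement below holds with probability at least $1-e^{-\lambda}$.*

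*(a) If $X_i\in[0,B]$, then $\sum_i\eta_i^j(X_i-\bar X_i)\le B\sqrt{H\lambda/j}$. The same is true with the opposite sign.*

*(b) If $|X_i|\le B$, then $\sum_i\eta_i^j\bar X_i\le\sum_i\eta_i^j\big(X_i+|X_i|/(\kappa H)\big)+2\kappa H^2B\lambda/j$.*

*Proof.* Part (a) is the Azuma–Hoeffding inequality with $\sum_i(\eta_i^j)^2\le2H/j$.

For (b), let $z_i=j\eta_i^jX_i/(2\kappa H^2B)$, with conditional mean $\bar z_i$. Then $|z_i|\le1/(\kappa H)$. Since $e^{-z-z^2}\le1-z$ for $|z|\le1/2$, the process $\exp\sum_i(\bar z_i-z_i-z_i^2)$ is a supermartingale. Apply Markov's inequality and $z_i^2\le|z_i|/(\kappa H)$. ∎

We say that tables $Q$ and $V=\max_aQ$ have *margin* $f$ if $Q(y)\ge r(y)+f(y)+P_yV$ for all $y$.

**Lemma B.3.** *Suppose that the margin is $f\ge0$, and let $u=V-V^\star$. Then $u\ge0$. Moreover:*

*(a) From any state $s$ at step $h$, under any policy, and for any $t\in[h,H+1]$,*
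$$\mathbb E\Big[\sum_{i=h}^{t-1}f(y_i)+u(s_t)\Big]\le u(s)+\mathbb E\sum_{i\ge h}\Delta(y_i).$$

*(b) In the i.i.d. case, $u(s)\le\mathbb E_\mu[u(s_1)]/p_\star$ at every on-path state.*

*(c) If $u\le\Delta_{\rm ex}$ at all on-path states, then $f/2$ is an allocation, and $P_yu\le2\Gamma(y)$ for all $y$.*

*Proof.* For every triple $y$ at $s$,
$$u(s)+\Delta(y)\ge Q(y)-Q^\star(y)\ge f(y)+P_yu.$$
Backward induction with an optimal action gives $u\ge0$, and iteration gives (a). For (b), apply (a) to a policy that reaches $s$ by optimal actions with probability at least $p_\star$.

For (c), apply (a) with an exit as the first action. The right side is then at most twice the expected sum of gaps. Taking $t=H+1$ shows that $f/2$ is an allocation. Taking $t$ to be the step after $y$ shows that $\frac12(P_yu)\mathbb I[\,\cdot=y]$ is one too. ∎

## C Proofs for UCB-Hoeffding

### C.1 Proof of Lemma 3.4

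Sum (4) over $k$ and use (6). This gives
$$\sum_k\delta_h^k\le\rho^2\sum_k\delta_{h+1}^k+\sum_k(\phi_j+c_h^k).$$
Since $\rho^{2H}\le e^2<8$, part (a) follows.

For (b), let $u=0$ at off-path states and at step $H+1$. At on-path states, define backwards

$$u(s)=\min\Big\{B,\ \max_{y\text{ optimal at }s}\Big[\frac{\gamma(y)}{50}+\rho P_yu\Big]\Big\}.$$

Let $\pi_u$ choose the maximizing actions. Since $\rho^H\le e$, an on-path state $s$ at step $h$ satisfies

$$u(s)\le\frac e{50}\,\mathbb E^{\pi_u}\Big[\sum_{t\ge h}\gamma(y_t)\,\Big|\,s_h=s\Big].\tag{7}$$

By Lemma B.2(a), outside an event of probability $MK'e^{-\lambda}$, every on-path triple $y$ and every $j$ satisfy

$$\rho\sum_i\eta_i^j\,u(s_{h+1}^{k_i})\le\rho P_yu+\nu_j.\tag{8}$$

If $\gamma$ is constant, then $u$ is constant on the on-path states of each step. All successors of an on-path triple are on-path, so (8) then holds surely with $\nu_j=0$.

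Work on the intersection of $\mathcal E$ and (8). Put

$$\Phi_h^k=\big(\delta_h^k-u(s_h^k)\big)_+,\qquad a_h^k=\Big(\phi_j+\nu_j-\frac{\gamma(y_h^k)}{50}\Big)_++c_h^k.$$

**On-path triples.** If $u(s_h^k)=B$, then $\Phi_h^k=0$. Otherwise $u(s_h^k)\ge\gamma(y_h^k)/50+\rho P_{y_h^k}u$, and we insert $\delta\le\Phi+u$ and (8) into (4). In both cases,

$$\Phi_h^k\le\rho\sum_i\eta_i^j\Phi_{h+1}^{k_i}+a_h^k.$$

**Off-path triples.** Here (4) directly gives

$$\Phi_h^k+\Delta(y_h^k)\le\rho\sum_i\eta_i^j\big(\Phi_{h+1}^{k_i}+u(s_{h+1}^{k_i})\big)+a_h^k+\frac{\gamma(y_h^k)}{50}.$$

The episodes $k_i$ visit the same off-path triple. Sum both displays over $k$ using (6), multiply by $\rho^{2(h-1)}$, and sum over $h$. The terms in $\Phi$ telescope, and we obtain

$$\sum_{k,h}\Delta(y_h^k)\le e^2\sum_{k,h}a_h^k+e^2Y,\qquad Y=\sum_{k,h:\ y_h^k\text{ off-path}}\Big(\frac{\gamma(y_h^k)}{50}+u(s_{h+1}^k)\Big).$$

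**Excursions.** Split the off-path visits into excursions. Each starts at an exit and ends on arrival at the next on-path state, or at step $H+1$. Within an excursion, $u(s_{h+1}^k)$ can be nonzero only at the end.

Condition on the history up to the exit. Apply Definition 2.2 to the policy that follows the learner until the excursion ends and then follows $\pi_u$. By (7), the expected contribution of the excursion to $Y$ is at most $e/50$ times its expected sum of gaps. Hence $\mathbb EY\le eR/50$.

The sum of gaps never exceeds $H^2K'$, so

$$R\le e^2\,\mathbb E\Big[\mathbb I_{\mathcal E}\sum_{k,h}a_h^k\Big]+\frac{e^3}{50}R+H^2K'\big(\mathbb P(\mathcal E^c)+MK'e^{-\lambda}\big).$$

Part (b) follows from $e^3/50<1/2$ and $2e^2<15$. ∎

### C.2 Proof of Theorem 3.1

We use Lemma 4.3 of Jin et al. (2018), with the constants of Zhang et al. (2025, Lemma E.1). It states that, with probability at least $1-1/T$, every triple $y$ with $j\ge1$ earlier visits satisfies, in every episode $k$,

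$$0\le(Q^k-Q^\star)(y)\le\sum_i\eta_i^j(V^{k_i}-V^\star)(s_{h+1}^{k_i})+8\sqrt{H^3\iota'/j}.$$

Greedy play gives $\delta_h^k+\Delta(y_h^k)\le(Q^k-Q^\star)(y_h^k)$. So (4) holds with $B=\phi_0=H$, $\phi_j=8\sqrt{H^3\iota'/j}$ and $c_h^k=0$. For $a,\theta>0$,

$$(a-\theta)_+\le\frac{a^2}\theta,\qquad\sum_{j\ge1}\Big(\frac a{\sqrt j}-\theta\Big)_+\le\int_0^{a^2/\theta^2}\Big(\frac a{\sqrt x}-\theta\Big)dx=\frac{a^2}\theta.\tag{9}$$

Lemma 3.4(b) with $\lambda=\iota'$ now gives $R\lesssim H^3\iota'\sum_y1/\gamma(y)+H$. Take the infimum over $\gamma$, and use $\mathcal C\ge1/H$. ∎

### C.3 Proof of Corollary 3.2

Let $\Sigma_h=\sum_{t>h}\sqrt{|Z_{\mathrm{opt},t}|}$. Let $\gamma'$ vanish on suboptimal triples, and on optimal triples at step $t$ let

$$\gamma'=\min_{h<t}\frac{\Delta_{\min,h}\sqrt{|Z_{\mathrm{opt},t}|}}{\Sigma_h}.$$

Empty minima are infinite. After an exit at step $h$, the values of $\gamma'$ sum to at most $\Delta_{\min,h}$. So $\gamma'$ is an allocation, and

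$$\sum_{y\in Z_{\rm opt}}\frac1{\gamma'(y)}\le\sum_t\sum_{h<t}\frac{\sqrt{|Z_{\mathrm{opt},t}|}\,\Sigma_h}{\Delta_{\min,h}}=\sum_h\frac{\Sigma_h^2}{\Delta_{\min,h}}.$$

The gap function $\Delta$ is an allocation, and so is any average of allocations. The choices $(\Delta+\gamma')/2$ and $(\Delta+\Delta_{\rm ex}/H)/2$ give the two bounds. ∎

### C.4 Proof of Proposition 3.3

The process is deterministic, so the event of Appendix C.2 holds. Let $n(y)$ be the final counts, and let $g(y)=2\sqrt{H^3\iota'/n(y)}\in(0,\infty]$. Define

$$\bar V(s)=\min\Big\{H,\ \max_{y\text{ at }s}\big[r(y)+g(y)+P_y\bar V\big]\Big\}.$$

Every bonus used at $y$ is at least $g(y)$. Backward induction therefore gives $V^k\ge\bar V$ for all $k$. By Lemma 3.4(a), $K(\bar V-V^\star)(s_1)=o(K)$, so $\bar V(s_1)<H$ for large $K$.

If $\bar V=H$ at a reachable state, then $\bar V(s_1)=H$. So the truncation is inactive at all reachable states, and every trajectory satisfies $\sum_hg(y_h)\le\sum_h\Delta(y_h)+o(1)$.

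A trajectory through an exit has total gap at least $\Delta_{\rm ex}$ and stays off-path afterwards. Hence the function equal to $(1-o(1))g$ on reachable off-path triples, and to $\infty$ elsewhere, is an allocation. By (3), summing over those triples,

$$\mathrm{Regret}(T)\ge(1-o(1))\sum_yn(y)g(y)=(1-o(1))\sum_y\frac{4H^3\iota'}{g(y)}\ge(1-o(1))\,4H^3\iota'\mathcal C.\qquad∎$$

## D Proofs for Audited-Q

Extra episodes can only increase the expected regret. We therefore analyze the process in which Stages 1–4 are not cut off at episode $K$, and Stage 5 lasts $K$ episodes.

We use $N\ge100M\iota$, $\ell\le L\lesssim\iota$ and $L\le J$. There are at most $3M$ Audit runs, so Stages 2–4 last at most $2J^5$ episodes.

### D.1 The Scout Runs

**Lemma D.1.** *Run Scout$(Q^0,\lambda)$ for at most $K'$ episodes, with $Q^\star\le Q^0\le2H$. Outside an event of probability $3MK'e^{-\lambda}$, the following hold.*

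*(a) $Q\ge Q^\star$ throughout, and (4) holds with $B=\phi_0=2H$, $\phi_j=(\kappa+3)\sqrt{H^3\lambda/j}$ and $c_h^k=0$.*

*(b) If $Q^0=2(H-h+1)$, the final tables have margin $\min\{1,\kappa\sqrt{H^3\lambda/j(y)}\}$.*

*Proof.* Apply Lemma B.2(a) to $V^\star(s')$ with both signs. After $j$ visits, the candidate value for $Q(y)-Q^\star(y)$ equals $\sum_i\eta_i^j\delta_{h+1}^{k_i}$ plus a number in $[0,\phi_j]$. Part (a) follows by induction over the updates.

Next apply Lemma B.2(a) to $V^{k_i}(s')\in[0,2H]$. Since $V$ never increases, $W(y)\ge P_yV^{\rm final}-2\sqrt{H^3\lambda/j}$. So every candidate value has the stated margin. The initial value has margin $1$, because $2(H-h+1)\ge r(y)+1+2(H-h)$. ∎

By Lemma 3.4(b) and (9), Stages 1 and 2 have expected regret $O(H^3\mathcal C\ell)$. Likewise, Stage 5 has expected regret $O(H^3\mathcal CL)$ when $U\ge Q^\star$. In each case the failure terms are $O(1)$.

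Suppose that the conclusions of Lemma D.1 hold in Stage $i\in\{1,2\}$, and let $u^{(i)}=V-V^\star$ at its end. Lemma 3.4(a) gives

$$\sum_k\delta_1^k\le16HM+16(\kappa+3)\sqrt{H^4M\ell K_i}\le N^4\sqrt{K_i},$$

using $H^4M\le(N/100)^5$ and $\ell\le480N$. Since $V$ never increases, a familiar state satisfies $u^{(i)}(s_1)\le N^6/\sqrt{K_i}$. That is,

$$u^{(1)}(s_1)\le J^{-8},\qquad u^{(2)}(s_1)\le J^{-2}.\tag{10}$$

The tables of Stage 2 have margin $\omega(y):=\min\{1,\kappa\epsilon_{n_0(y)}\}$. The reference error $u^R=V^R-V^\star$ lies in $[0,\min\{H,u^{(1)}\}]$.

The margin of Stage 1 is at least $1/J$ at rare triples. The early part of an episode can be completed with optimal actions. So by Lemma B.3(a) and (10), an episode from a familiar state makes at most $J^{-7}$ early visits to rare triples in expectation. Consequently,

$$\mathbb P(\text{some rare triple has an early visit in Stages 2–4})\le2J^{-2}.\tag{11}$$

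### D.2 Validity of the Upper Bound $U$

Condition on Stage 1. Let $q(y)=r(y)+P_yV^R$ and $\sigma(y)$ be the mean and standard deviation of a pooled sample. Let $\xi_y\ge0$ be the smallest number such that, with $t=\ell+\xi_y$, the first $n$ pre-drawn samples satisfy

$$|\hat q-q|\le H\sqrt{t/n},\qquad|\hat\sigma-\sigma|\le2H\sqrt{t/n},\qquad q-\hat q\le\sigma\sqrt{2t/n}+Ht/n\tag{12}$$

for all $1\le n\le2J^5$.

For fixed $n$ and $t\ge1$, these inequalities fail with probabilities at most $2e^{-t}$, $2e^{-t}$ and $e^{-t}$. The first and third are the inequalities of Hoeffding and Bernstein. The second is trivial for $n=1$. For $n\ge2$ it follows from Maurer and Pontil (2009, Theorem 10), by which each of $\pm(\hat\sigma-\sigma)$ exceeds $H\sqrt{2t/(n-1)}$ with probability at most $e^{-t}$.

Hence $\mathbb P(\xi_y>x)\le10J^{-35}e^{-x}$ for $x\ge0$, and $\mathbb Ee^{\xi_y/2}\le1+10J^{-35}$. The variables $\xi_y$ are independent, so

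$$\mathbb P(\text{some }\xi_y>0)\le J^{-34},\qquad\mathbb P\Big(\sum_y\xi_y>L\Big)\le2e^{-L/2}\le T^{-2}.\tag{13}$$

In an Audit run, $0\le V\le9H^2$. Apply Lemma B.2(b) with $B=9H^2$ and $\lambda=L$, once to $X$ and once to $u^R(s')$. Outside an event of probability $6M^2Je^{-L}\le J^{-38}T^{-4}$, every update in every Audit run satisfies

$$W(y)+\psi_j\ge P_y(V-V^R),\qquad P_yu^R\le\sum_i\eta_i^j\Big(u^R+\frac{|u^R|}{\kappa H}\Big)(s_{h+1}^{k_i})+\psi_j.\tag{14}$$

Since $V$ never increases, the first inequality also holds with any later $V$ of the same run.

**Lemma D.2.** *With probability at least $1-2T^{-2}$, we have $U\ge Q^\star$.*

*Proof.* This is clear after an abort. Otherwise (5) holds. Assume also (14) and $\sum_y\xi_y\le L$. With the final statistics, define the deficit $d(y)=(q(y)-\bar q(y))_+\le H$.

Neither $\bar q$ nor the bonus increases during a run. So by (14), the final tables of each Audit run have margin $b-d$, where $b$ is the final bonus of that run. Entries still at their initial value have this margin too, since $9H(H-h+1)\ge1+8H+9H(H-h)$. In the run for target $z$, the final bonus at $z$ is $\theta(z)=v(z)L/w(z)$.

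Choose a probability vector $\alpha$ on the targets with $\alpha_z\ge\xi_z/L$. Put $\alpha_y\theta(y)=0$ at other triples. We claim that

$$d(y)+\min\{1,\epsilon_n\}\le\tfrac12\big(b_0(y)+b_1(y)+\alpha_y\theta(y)\big).\tag{15}$$

This is clear if $b_0(y)=4H$. Otherwise $n\ge L$. By (5) and (12), $\sigma\le\sqrt v+4H\sqrt{t/n}$, where $t=\ell+\xi_y\le2L$. Therefore

$$d(y)\le\epsilon_n+\sigma\sqrt{2t/n}+\frac{Ht}n\le3\epsilon_n+\frac{14HL}n+\sqrt{\frac{2v\xi_y}n}.$$

The first two terms on the right, together with $\min\{1,\epsilon_n\}$, are at most $b_0/2$. If $y$ is not a target, the square root is at most $b_1/2$, because $\xi_y\le L\le n$. If $y$ is a target, the AM–GM inequality gives

$$\sqrt{\frac{2v\alpha_yL}n}\le\frac{\alpha_y\theta}2+\frac{vL}{n\theta}=\frac{\alpha_y\theta}2+\frac wn\le\frac{\alpha_y\theta+b_1}2.$$

This proves (15).

Let $Q^z,V^z$ be the final tables for target $z$. Put $\tilde Q=\frac12Q^{\rm cov}+\frac12\sum_z\alpha_zQ^z$, and define $\tilde V$ by the same combination. Then $\tilde V\ge\max_a\tilde Q$, and (15) gives

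$$\tilde Q(y)\ge r(y)+\min\{1,\epsilon_n\}+P_y\tilde V.$$

By backward induction, $\tilde Q\ge Q^\star+\min\{1,\epsilon_n\}$. Finally, $Q^{\max}\ge\sum_z\alpha_zQ^z$. ∎

### D.3 The Regret of One Audit Run

Let $\mathcal E$ be the event on which all of the following hold:

- the conclusions of Lemma D.1 in Stages 1 and 2;
- $\xi_y=0$ for all $y$;
- the inequalities (14);
- no rare triple has an early visit in Stages 2–4.

By (11) and the estimates above, $\mathbb P(\mathcal E^c)\le3J^{-2}$. On $\mathcal E$ we have $0\le\bar q-q\le\min\{H,2\epsilon_n\}$ and $\sqrt v\ge\sigma$. So the test (5) is passed, and each Audit run has margin $b\ge0$. During the audit, all non-frequent triples are rare, so on $\mathcal E$ all visits to them are late.

Fix an Audit run and condition on the history before it. Let $R$ be its conditional expected regret, and let $p_0$ be the conditional probability of $\mathcal E^c$. Define the *extra bonus* to be $b$ in Stage 3 and $2^{i-I}b_1$ in Stage 4. Let $F$ be the sum of the extra bonuses in force just before the visits to non-frequent triples, omitting the first visit to each triple in the run. Put

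$$G=MH^4\log(2H+H/\Delta_{\rm ex}).$$

**Lemma D.3.** *We have*

$$R\lesssim GL+\mathbb E[\mathbb I_{\mathcal E}F]+H^2Jp_0,\qquad \mathbb E\Big[\mathbb I_{\mathcal E}\sum_k\delta_1^k\Big]\lesssim N^5+GL+R+\mathbb E[\mathbb I_{\mathcal E}F].$$

*Proof.* Both claims are trivial if $p_0=1$. So we may assume that (10) and the margins of Stages 1 and 2 hold.

On $\mathcal E$, Lemma B.3 gives $\delta_h^k\in[0,9H^2]$. By (14), the positive part in the update is inactive. The variable $X$ equals $\delta_{h+1}^k-u^R(s_{h+1}^k)$, and $q=Q^\star+P_yu^R$. So after $j\ge1$ earlier visits, (14) gives

$$\delta_h^k+\Delta(y_h^k)\le\rho\sum_i\eta_i^j\delta_{h+1}^{k_i}+2\psi_j+(\bar q-q)+b+\frac2{\kappa H}\sum_i\eta_i^ju^R(s_{h+1}^{k_i}).$$

The left side is at most $9H^2$, and $n\ge j$. Hence (4) holds with $\phi_0=9H^2$ and

$$\phi_j=\min\{9H^2,\ 2\psi_j+28HL/j\}.$$

Here $c_h^k=0$ if $j=0$, and otherwise

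$$c_h^k=\min\{5H,10\epsilon_n\}+(\text{extra bonus})+\frac2{\kappa H}\sum_i\eta_i^ju^R(s_{h+1}^{k_i}).$$

We bound the three parts of $\sum_{k,h}c_h^k$.

- Visits with $n<\kappa^2H^2\ell$ contribute $O(MH^3L)$ to the first part. At other visits, $\epsilon_n\le\omega(y)/\kappa$. By Lemma B.3(a) and (10), $\mathbb E\sum_{k,h}\omega(y_h^k)\le R+1$.
- At a frequent triple, the extra bonus is at most $4H\sqrt L/J$. So the second part is at most $F+4H^2\sqrt L$.
- By (6), the third part is at most $\frac4{\kappa H}\sum_{k,h}u^R(s_{h+1}^k)$. By Lemma B.3(a) and (10), its expectation is at most $4(R+1)/\kappa$.

Together these give

$$\mathbb E\Big[\mathbb I_{\mathcal E}\sum_{k,h}c_h^k\Big]\le O(GL)+\frac{14R}\kappa+\mathbb E[\mathbb I_{\mathcal E}F].$$

Apply Lemma 3.4(b) with the constant allocation $\Delta_{\rm ex}/H$. For $0<\theta\le B$, comparison with an integral gives

$$\sum_{j\ge0}\big(\min\{B,a/j\}-\theta\big)_+\le B+a+a\log(B/\theta).$$

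So the clipped sum in that lemma is $O(GL)$. Since $15\cdot14/\kappa<1/2$, the first claim follows. The second follows from Lemma 3.4(a), because $\sum_{k,h}\phi_{j_h^k}\lesssim MH^4L\log J\lesssim N^5$. ∎

We now bound $F$ in each stage. We use repeatedly that $R\le a+b\sqrt R$ implies $R\le2a+b^2$.

**Stage 3.** In the run for $z$, we have $F\le2\sqrt{v(z)Lm(z)}$ on $\mathcal E$. Also $w(z)\le HL+\sqrt{v(z)Lm(z)}$ on $\mathcal E$, and $w(z)\le2HJ$ always. By (3), $\mathbb E\sqrt{m(z)}\le\sqrt{R/\Gamma(z)}$. So Lemma D.3 gives

$$R+\mathbb E[\mathbb I_{\mathcal E}F]+\mathbb E\,w(z)\lesssim GL+\frac{Lv(z)}{\Gamma(z)}+H^2Jp_0.\tag{16}$$

**Stage 4.** Every triple satisfies $b_1\le4\sqrt{vL/(n+L)}$. So in run $i$, on $\mathcal E$,

$$\text{the contribution of $y$ to $F$ is at most }8\cdot2^{i-I}\sqrt{v(y)Lm(y)}.\tag{17}$$

By (3), $v\le H^2$ and Lemma D.3,

$$R+\mathbb E[\mathbb I_{\mathcal E}F]\lesssim GL+4^{i-I}H^2L\mathcal C+H^2Jp_0.\tag{18}$$

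Over all runs, the terms $H^2Jp_0$ have total expectation $O(MH^2/J)=O(1)$.

### D.4 Proof of Theorem 4.1(a)

By Appendix D.1 and Lemma D.2, Stages 1, 2 and 5 cost $O(H^3\mathcal CL)$. By (2), the middle terms of (16) and (18) sum to $O(H^2\mathcal CL)$. It remains to bound the overhead $GL$ of each Audit run.

Suppose that $\mathcal E$ holds and the audit starts. Then each target had at least $H^2D^2\ell$ late visits in Stage 2, and there are at most $I+2$ runs per target. By (3) applied to Stage 2, the expected number of runs on $\mathcal E$ is at most

$$(I+2)\,\frac{\sqrt{\mathcal C\cdot O(H^3\mathcal C\ell)}}{HD\sqrt\ell}\lesssim\frac{\mathcal C}{MH\log(2M)}.$$

The runs on $\mathcal E^c$ add at most $9MJ^{-2}$ in expectation, which is smaller because $\mathcal C\ge1/H$.

By (2), $G\le MH^4\log(2H+H\mathcal C)$. If $\mathcal C\le(2M)^8$, the logarithm is $O(\log(2M))$, and the expected overhead is $O(H^3\mathcal CL)$. If $\mathcal C>(2M)^8$, the overhead is at most

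$$3MGL\le3H^3M^3L\log(2H+H\mathcal C)\lesssim H^3\mathcal CL.$$

Since $L\lesssim\iota$, part (a) follows. ∎

### D.5 Proof of Theorem 4.1(b)

If $N<1/\min\{p_\star,\Delta_{\rm ex}\}$, then $\iota\le\Lambda^2$. If $\Delta_{\rm ex}\ge1/(2D)$, then $H^3\mathcal C\lesssim M^2H^6\Lambda^2$ by (2). In both cases (a) implies (b). So assume that

$$p_\star\ge1/N,\qquad1/N\le\Delta_{\rm ex}<1/(2D).$$

Then $H^3\mathcal CL\lesssim N^6$ by (2).

**Step 1: the triples are classified correctly.** Every initial state has probability at least $1/N$. By a Chernoff bound, all of them are familiar except with probability $2Se^{-K_2/(8N)}\le J^{-2}$. We add this requirement to $\mathcal E$.

On $\mathcal E$, Lemma B.3(b) and (10) give $u^{(1)},u^{(2)}\le NJ^{-2}\le\Delta_{\rm ex}$ at on-path states. So an on-path triple has $\omega(y)\le NJ^{-2}<1/J$, and it is frequent. By Lemma B.3(c), $\omega/2$ is an allocation and $P_yu^R\le2\Gamma(y)$. By (12), $\sqrt v\le\min\{H,\sigma+4\epsilon_{n_0}\}$. Hence

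$$v(y)\lesssim\mathrm{Var}^\star(y)+HP_yu^R+H^2\omega(y)\lesssim\mathrm{Var}^\star(y)+H^2\Gamma(y).$$

All targets are off-path, so

$$\sum_{z\text{ target}}\frac{v(z)}{\Gamma(z)}\lesssim\mathcal P+MH^2.\tag{19}$$

These properties are determined at the end of Stage 2. They therefore hold at the start of every Audit run with $p_0<1$. For runs with $p_0=1$, the term $H^2Jp_0$ alone bounds the left sides of (16) and (18).

By Appendix D.4 and Markov's inequality, the sum of gaps in Stages 1–4 is at most $N^7$ with probability $1-O(1/N)$. Call this event $\mathcal G$. Every episode that visits an off-path triple contains an exit. So on $\mathcal G$, each off-path triple has at most $N^8<J^2$ visits in these stages. It is thus rare and not frequent.

A triple with $n_0<H^2D^2\ell$ has $\omega\ge1/D$. The exit with the smallest gap has $\omega\le2\Delta_{\rm ex}<1/D$, so it is a target. Hence there is no abort on $\mathcal E\cap\mathcal G$.

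**Step 2: the Audit runs are accurate.** Call a run *accurate* if its final tables have margin $b$ and satisfy $V-V^\star<N^{-4}$ at all on-path states. Let $\zeta=\mathbb E_\mu(V-V^\star)_+$ at the end of the run.

When all initial states are familiar, the run lasts $J$ episodes. The table $V$ never increases, and $s_1^k$ is independent of $V^k$. So $J\,\mathbb E\zeta\le\mathbb E\sum_k(\delta_1^k)_+$.

Sum this over the runs. By Lemma D.3, (16), (18) and Appendix D.4, the part on $\mathcal E$ is $O(N^6)$. The part on $\mathcal E^c$ is $O(1)$. So the expected sum of all the $\zeta$ is $O(N^{-6})$, and with probability $1-O(1/N)$ every $\zeta$ is below $N^{-5}$. By Lemma B.3(b), all runs that take place are accurate with probability $1-O(1/N)$.

**Step 3: the cost of Stage 5.** Suppose that $\mathcal E\cap\mathcal G$ holds and all runs are accurate. An exit $x$ at a state $s$ has $n(x)\le N^8$, so $\min\{1,\epsilon_{n(x)}\}\ge N^{-4}$. Each final Audit table has $Q(x)\le V(s)<V^\star(s)+N^{-4}$. Hence $U(x)<V^\star(s)$.

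As long as Stage 5 keeps $Q\ge Q^\star$, it therefore never plays an exit and has no regret. By Lemmas D.1 and D.2, its expected regret is

$$O(1)+O(H^3\mathcal CL/N)\lesssim H^3\mathcal C.$$

**Step 4: the cost of Stages 3 and 4.** Let $w_{\rm tot}=\sum_zw(z)$. By (16) and (19), both $\mathbb E\,w_{\rm tot}$ and the expected regret of Stage 3 are $O(L(\mathcal P+MG))$.

Consider run $i$ of Stage 4. We bound $\mathbb E[\mathbb I_{\mathcal E}F]$ in three parts.

*Triples that are neither frequent nor targets.* These have $\omega\ge1/D$. By (17), Cauchy–Schwarz and (3) with $\gamma=\omega/2$, they contribute at most $8\cdot2^{i-I}H\sqrt{2LMDR}$.

*Targets, when $i=0$.* By (17), (3), (19) and $2^I\ge M$, they contribute $O\big(\sqrt{L(\mathcal P+MH^2)R}\big)$.

*Targets, when $i\ge1$ and run $i-1$ was accurate.* Let $n$ and $b_1$ denote their values at the start of run $i$. By Lemma B.3(c), $2^{i-I}b_1/4$ is an allocation. Since $\log(1+x)\le\sqrt x$, a target $z$ contributes to $F$ at most

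$$2^{i-I}\sum_{j=1}^{m(z)}\frac{4w(z)}{n(z)+L+j}\le2^{i-I}\,4w(z)\sqrt{\frac{m(z)}{n(z)+L}}=2^{i-I}\sqrt{4w(z)b_1(z)m(z)}.$$

By Cauchy–Schwarz and (3), the expected total is at most $4\sqrt{2^{i-I}w_{\rm tot}R}$.

Insert these bounds into Lemma D.3. If $i=0$, or if run $i-1$ was accurate, then

$$R\lesssim GL+H^2Jp_0+4^{i-I}H^2LMD+2^{i-I}w_{\rm tot}+\mathbb I[i=0]\,L(\mathcal P+MH^2).$$

The remaining case has probability $O(1/N)$, and there we use (18). After summing over $i$, Stages 3 and 4 together cost

$$O\big(L(\mathcal P+MG+MH^2D)+H^2\mathcal C\big)\lesssim(\mathcal P+M^2H^4\Lambda^2)\,\iota+H^2\mathcal C.$$

Finally, Stages 1 and 2 cost $O(H^3\mathcal C\ell)$, and $\ell\lesssim\sqrt\iota+\log(2M)$. Adding the costs of all stages proves (b). ∎

### D.6 Proof of Proposition 4.2

Fix a deterministic optimal policy. Let $d_z(y)$ be the probability of visiting $y$ when one starts from the triple $z$ and then follows this policy, so that $d_z(z)=1$.

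Consider a trajectory that starts at an exit $x$ and visits an off-path triple $y$. Let $z$ be its last triple in $Z_{\rm sub}\cup Z_{\rm mul}$ at or before $y$. Such a triple exists, since $x$ is one. All actions after $z$, up to and including that of $y$, are unique optimal actions. So $z$ is off-path, since otherwise $y$ would be on-path. Therefore, for every policy $\pi$,

$$\mathbb P^\pi(y\mid x)\le\sum_{z\in Z}\mathbb P^\pi(z\mid x)\,d_z(y),\qquad\text{and so}\qquad\frac1{\Gamma(y)}\le\sum_{z\in Z}\frac{d_z(y)}{\Gamma(z)}.$$

By the law of total variance, $\sum_yd_z(y)\mathrm{Var}^\star(y)$ is the variance of the return from $z$, which is at most $H^2$. This proves the first inequality. The second follows from (2). ∎
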